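# The Bandwidth Cost of Universal Decentralized Vector Estimation Without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many bits per sensor are needed to estimate a vector $\theta\in\mathbb R^d$, $|\theta|\le V$, when the sensor noise is i.i.d., has zero mean, and is otherwise known only to lie in a symmetric convex body of radius $U$. Common randomness is allowed, and the criterion is the minimax mean-squared error (MSE) as the number of sensors $K$ tends to infinity. For every such body, the MSE attainable with $b$ bits per sensor and feedback from the fusion center is attainable, within an absolute constant factor, with $O(\sqrt{db})$ bits and no feedback. Our main result shows that this cannot be improved when $C\log d\le b\le d/C$. In that range, for a Gaussian random polytope with at most $2^b$ vertices, $b$ bits and one broadcast give the MSE $(1+o(1))U^2/K$, which no rate can improve. With $\ell\ge16b$ bits and no feedback, the minimax MSE is, with high probability over the polytope and for every $V$, of order**
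$$\frac1K\Big(U^2+\min\Big\{\frac{UV\sqrt{db}}{\ell},\ \frac{U^2db}{\ell^2}\Big\}\Big).$$
**For $V\ge U$, giving up a single broadcast can therefore raise the necessary rate from $O(\log d)$ to $\Theta(\sqrt{d\log d})$ bits per sensor.**

***Index Terms*—Cramér–Rao bound, distributed estimation, feedback, quantization, reverse hypercontractivity.**

## I. INTRODUCTION

Consider $K$ sensors that observe a common parameter in additive noise and report to a fusion center (FC). Three requirements shape the design of a decentralized estimation scheme (DES) for such a network. First, the messages must be short. Second, the scheme should be *universal*, that is, independent of the noise distribution. Third, the quantizers should be fixed in advance, so that no sensor has to listen to the FC. We ask how much bandwidth a universal DES must spend to meet the third requirement.

Universal DESs were introduced by Luo [1]. For a scalar parameter in $[-V,V]$ and noise in $[-U,U]$, one bit per sensor gives an MSE of at most $(U+V)^2/K$. Xiao, Luo, and Giannakis [2] derived a Cramér–Rao lower bound (CRLB) of $U^2/(4K)$, which matches within a factor of 4 when $V\ll U$. Feedback can always create this favorable situation, since the FC may broadcast a rough estimate. Whether feedback is needed was asked in [3]. For scalar data it is not, up to constants, as shown by Miao [4], by Lau and Scarlett [5], and by Hu and Zhong (see [5]). Higher dimensions are left open in [4].

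For vectors close to a reference point in Euclidean distance, modulo quantizers already remove the dependence on the range [6], [7]. Feedback is known to help in learning linear models [8] and in estimating sparse or block-sparse means [9], where it directs the sensors to the relevant coordinates.

In this paper, the parameter has no structure, and the noise ranges over all zero-mean laws on a known convex body. We show that $b$ bits with feedback can always be replaced by $O(\sqrt{db})$ bits without it, at a constant loss in asymptotic MSE (Theorem 5). We then show that, for $C\log d\le b\le d/C$ and $V\ge U$, typical polytopes with at most $2^b$ vertices require this many bits. For these polytopes we find the order of the MSE for every $V$ and every rate $\ell\ge16b$ (Theorem 7). Thus a small-range assumption such as that of [2], which can be removed for scalars, can be worth an exponential amount of bandwidth for vectors.

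The lower bound has two steps. We first reduce the problem to a Fisher information averaged over the unknown location. The averaging is essential, because a bound valid for every quantizer at every location, as in [10], would also hold with feedback. We then take the noise to be a sum of random vertices. A sensor that knows the location can describe such noise by naming a vertex. We prove that a quantizer chosen without that knowledge responds as if half of the vertices were Gaussian vectors.

## II. DECENTRALIZED ESTIMATION OF A VECTOR

We write $|\cdot|$ for the Euclidean norm and $\log$ for the binary logarithm. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Let $B=-B\subset\mathbb R^d$ be compact and convex, with inradius $r_B>0$ and radius $U=\max_{x\in B}|x|$. Sensor $k$ observes
$$x_k=\theta+n_k,\qquad |\theta|\le V,\qquad k=1,\dots,K,\tag{1}$$
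where the $n_k$ are i.i.d., have zero mean, and take values in $B$. Their law is unknown and need not have a density. The body $B$ and the range $V>0$ are known.

In a DES of rate $\ell$, sensor $k$ sends $Q_k(x_k)$, where $Q_k$ is any measurable map with at most $2^\ell$ values. The quantizers and the fusion rule may depend on a common random seed that is independent of the data. With *feedback*, $Q_k$ may also depend on all earlier messages. Define
$$D(\ell)=\limsup_{K\to\infty}\ K\inf_{\rm DES}\ \sup_{\theta,\ \text{noise law}}\mathbb E|\hat\theta-\theta|^2 .$$
We write $D_{\rm f}(\ell)$ when feedback is allowed and $D_0(\ell)$ when it is not. All our lower bounds hold for the lower limit as well. The estimate is always projected onto the ball of radius $V$.

We use the following form of the Bayesian CRLB [11].

*Proposition 1:* Let $t\in[-\zeta,\zeta]^d$ have density $\prod_j\zeta^{-1}\cos^2(\pi t_j/2\zeta)$, and let $y$ be an independent random vector. Suppose that, given $(y,t)$, model (1) holds with $\theta=y+Mt$ for a fixed matrix $M$. Suppose also that the law $P_{y,t}$ of $x_k$ is polynomial in $t$, with null sets not depending on $t$. For a quantizer $Q$ with cells $S$, put
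$$J(Q;y,t)=\sum_S\frac{|\nabla_tP_{y,t}(S)|^2}{P_{y,t}(S)},$$
with $0/0=0$. Then every DES, with or without feedback, satisfies
$$\mathbb E|\hat\theta-\theta|^2\ge\frac{(\operatorname{tr}M)^2}{\sum_k\mathbb EJ(Q_k;y,t)+\pi^2d/\zeta^2}.\tag{2}$$

*Proof:* Let $\xi$ be the gradient in $t$ of the natural logarithm of the joint density of $t$ and the messages, given $y$ and the seed. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,\xi\rangle=\operatorname{tr}M$. The vector $\xi$ is the sum of the prior score and the $K$ successive conditional scores. These are orthogonal, so $\mathbb E|\xi|^2$ is the denominator in (2). Apply the Cauchy–Schwarz inequality. ∎

A *$b$-bit code* for a set is a random map $\psi$ from that set to $\mathbb R^d$ such that $\mathbb E\psi(x)=x$ and each realization takes at most $2^b$ values. Let
$$w(b)=\inf_\psi\ \sup_{x\in B}\mathbb E|\psi(x)|^2\ \ge U^2 .$$
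For instance, $dR\operatorname{sign}(\langle x,e_j\rangle-u)e_j$ is a one-bit code for the ball of radius $R$, if the coordinate $j$ and the threshold $u\in[-R,R]$ are uniform.

Our schemes let $\lceil\sqrt K\rceil$ sensors use this code with $R=U+V$. The *pilot estimate* $y$ is the average of their outputs, projected onto the ball of radius $V$. By Hoeffding's inequality, for every fixed $\eta>0$,
$$\Pr\{|y-\theta|>\eta\}=o(1/K)\tag{3}$$
uniformly over the model. This event therefore does not affect $D$.

*Proposition 2:* For all $B$, $V$, and $b\ge1$, we have $D_{\rm f}(b)=w(b)$, and one broadcast suffices. Moreover,
$$w(b)\le D_0(b)\le(1+V/r_B)^2\,w(b).\tag{4}$$

*Proof:* The FC broadcasts $y$. By (3), we may assume that $x_k-y\in(1+\eta)B$. The remaining sensors apply independent copies of a nearly optimal code, scaled by $1+\eta$, to $x_k-y$, and the FC adds their average to $y$. Letting $\eta\to0$ gives $D_{\rm f}(b)\le w(b)$. Coding $x_k\in(1+V/r_B)B$ directly gives the upper bound in (4).

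It remains to show that $D_{\rm f}(b)\ge w'$ whenever $0<w'<w(b)$. Choose $\lambda<1$ with $w'/\lambda^2<w(b)$, and a finite symmetric set $\mathcal X$ in the interior of $B$ whose convex hull contains $\lambda B$. No $b$-bit code for $\mathcal X$ has all second moments at most $w'$. Otherwise, unbiased random rounding of $\lambda x$ to $\mathcal X$ would give $w(b)\le w'/\lambda^2$.

Hence the pair $(\mathrm{id},w')$ is outside the convex hull of the pairs of functions $(\psi,q)$ on $\mathcal X$ for which $\psi$ has at most $2^b$ values and $q\ge|\psi|^2$. By separation, there is a nonzero pair $(p,\sigma)$ such that, for all these $(\psi,q)$,
$$\sum_{x}\big[p(x)q(x)-2\langle\sigma(x),\psi(x)\rangle\big]\ge\sum_x\big[p(x)w'-2\langle\sigma(x),x\rangle\big].\tag{5}$$
Increasing $q$ shows that $p\ge0$. Taking $\psi$ supported at one point shows that $\sigma(x)=0$ whenever $p(x)=0$. We may thus normalize $p$ to be a probability law. Averaging (5) with its reflection, we may also take $p$ even and $\sigma$ odd.

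Let $z\sim p$, $\phi=\sigma/p$, and $a=\mathbb E\langle\phi(z),z\rangle$. For any $b$-bit quantizer $Q$, insert $\psi=\mathbb E[\phi\mid Q]$ and $q=|\psi|^2$ in (5). This gives $a>0$ and
$$\mathbb E\big|\mathbb E[\phi\mid Q]\big|^2\le2a-w'\le a^2/w'.$$
Apply Proposition 1 with $y=0$ and $P_t=(1+\langle t,\phi\rangle)p$. This family obeys (1) for small $\zeta$, and $\operatorname{tr}M=a$. As $\zeta\to0$, we have $J\le(1+o(1))a^2/w'$ uniformly in $Q$. Letting $K\to\infty$ and then $\zeta\to0$ in (2) proves the claim. ∎

*Remark 3:* Without feedback, the FC can still use the pilot estimate in decoding. Suppose that a random $\ell$-bit quantizer, not depending on $y$, admits a reconstruction $\hat x$, depending on $y$, such that
$$\mathbb E\hat x=x,\qquad\mathbb E|\hat x-x|^2\le\Delta$$
whenever $|y|\le V$ and $\operatorname{dist}(x-y,B)\le\eta$, for some fixed $\eta>0$. Averaging independent reconstructions and using (3) gives $D_0(\ell)\le U^2+\Delta$.

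*Example 4:* Let $B$ be a polytope with at most $2^b$ vertices. Sending a random vertex with mean $x$, as in [12] and [13], shows that $D_{\rm f}(b)=U^2$. No higher rate does better. By (4), the same $b$ bits give $D_0(b)\le4U^2$ without feedback, provided that $V\le r_B$.

The next two sections treat an arbitrary range $V$.

## III. A PERFORMANCE BOUND FOR ALL NOISE BODIES

*Theorem 5:* For all $B$, $V$, $b\ge1$, and $\ell\ge3$,
$$D_0(\ell)\le U^2+C\,\frac{db}{\ell^2}\,D_{\rm f}(b).\tag{6}$$

The proof needs an exactly unbiased quantizer whose error depends only on the distance to a reference held by the FC. We build one from the periodic telescoping idea of [4].

*Lemma 6:* For $r>0$ and $\ell\ge3$, there is a random $\ell$-bit quantizer of $x\in\mathbb R^d$ from which a decoder holding any $y\in\mathbb R^d$ can form $\hat x$ with
$$\mathbb E\hat x=x,\qquad\mathbb E|\hat x-x|^2\le C\,\frac d\ell\Big(r^2+\frac{|x-y|^4}{r^2}\Big).$$

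*Proof:* Scale so that $r=1$, and first let $x,y$ be scalars with $t=x-y$. Let $\tau$ be 3-periodic, linear between integers, and equal to the identity on $[-1,1]$. Put
$$\phi_0=\tau,\qquad\phi_j(t)=2^j\tau(t/2^j)-2^{j-1}\tau(t/2^{j-1})\quad(j\ge1).$$
Then $\sum_j\phi_j(t)=t$ and $|\phi_j|\le2^{j+1}$. Each $\phi_j$ is linear between multiples of $2^{j-1}$ and has period $6\cdot2^{j-1}$. For $j\ge1$, it vanishes on $[-2^{j-1},2^{j-1}]$.

The seed selects $j$ with probability $p_j=3\cdot4^{-j-1}$, and a uniform $u\in[0,1)$. Put $q(x)=\lfloor x/2^{j-1}+u\rfloor$. The sensor sends $q(x)\bmod6$ in three bits. By periodicity, the decoder can compute
$$\xi=p_j^{-1}\phi_j\big(2^{j-1}(q(x)-q(y))\big).$$
The integer $q(x)-q(y)$ is an unbiased rounding of $t/2^{j-1}$ to a neighboring integer, so $\mathbb E\xi=\sum_j\phi_j(t)=t$. Also, $\xi=0$ if $j\ge1$ and $2^{j-1}\ge|t|$. Each other level contributes at most $C16^j$ to $\mathbb E\xi^2$. Hence $\mathbb E\xi^2\le C(1+t^4)$.

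For vectors, apply this scheme to $\langle g,x\rangle$ and $\langle g,y\rangle$, where $g$ is standard Gaussian. Then $\mathbb E[\xi g]=x-y$ and $\mathbb E|\xi g|^2\le Cd(1+|x-y|^4)$. Add to $y$ the average of $\lfloor\ell/3\rfloor$ independent copies. ∎

*Proof of Theorem 5:* Write $w=D_{\rm f}(b)\ge U^2$. If $\ell<100b$, Lemma 6 with $r=U$ and Remark 3 give $D_0(\ell)\le U^2+CU^2d/\ell$, which implies (6).

Otherwise, put $n=\lfloor\ell/(100b)\rfloor$ and $r^2=16w/n$. Then
$$U^2/\ell\le r^2\le Cwb/\ell.\tag{7}$$
Let $\mathcal N$ be a maximal subset of $B$ with pairwise distances greater than $r$. Average $n$ independent $b$-bit codes with second moments at most $2w$. By Markov's inequality, each point of $\mathcal N$ is within $r/2$ of its image with probability at least $1/2$. In some realization this holds for at least half of the points, and their images are distinct. Hence $|\mathcal N|\le2^{bn+1}\le2^{\ell/100+1}$.

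The sensor first sends $\lfloor\ell/2\rfloor$ bits of the type used in [14], namely
$$\big\lfloor\langle g_i,x\rangle/(20r)+u_i\big\rfloor\bmod2,$$
with independent standard Gaussian $g_i$ and uniform $u_i\in[0,1)$. Two points at distance $20r\sigma$ produce different bits with probability $\mathbb E\operatorname{dist}(Z,2\mathbb Z)$, where $Z\sim N(0,\sigma^2)$. This is at most $0.1$ for $\sigma\le0.1$. By the Fourier series of the triangular wave, it is at least $(1-e^{-\pi^2/2})/2>0.49$ for $\sigma\ge1$.

Suppose that $\operatorname{dist}(x-y,B)\le r$. Some point of $y+\mathcal N$ is within $2r$ of $x$, and all are within $2U+r$. The FC selects the point $y'\in y+\mathcal N$ whose bits best agree with those received. Hoeffding's inequality at the threshold $0.3$ gives
$$\Pr\{|x-y'|>20r\}\le|\mathcal N|\,e^{-0.07\lfloor\ell/2\rfloor}\le2e^{-\ell/40}.$$
By (7), it follows that $\mathbb E|x-y'|^4\le Cr^4$.

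The remaining bits carry an independent copy of the quantizer of Lemma 6, which the FC decodes with reference $y'$. The result is unbiased whatever $y'$ is, and its variance is at most $Cdr^2/\ell$. Remark 3 and (7) yield (6). ∎

## IV. MATCHING BOUNDS FOR RANDOM POLYTOPES

Let $N=2^{b-1}$, let $a_1,\dots,a_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let
$$B=\operatorname{conv}\{\pm a_1,\dots,\pm a_N\}.$$
The DES is designed with full knowledge of $B$.

*Theorem 7:* There is an absolute constant $C_0$ such that, for $C_0\log d\le b\le d/C_0$, the following holds with probability tending to one as $d\to\infty$. For all $V>0$ and $\ell\ge16b$, we have $D_{\rm f}(b)=U^2$ and
$$D_0(\ell)\asymp U^2+\min\Big\{\frac{UV\sqrt{db}}{\ell},\ \frac{U^2db}{\ell^2}\Big\}.\tag{8}$$
Moreover, for all $V>0$ and $\ell\ge1$,
$$D_0(\ell)\ge c\min\Big\{\frac{U^2d}{\ell},\ \frac{UV\sqrt{db}}{\ell},\ \frac{U^2db}{\ell^2}\Big\}.\tag{9}$$

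The proof occupies the rest of this section. Throughout, $d$ and $C_0$ are large.

### A. Properties of the Polytope

Put $\varepsilon=2^{-b/4}$, and let $\sin$ act on vectors coordinatewise. With probability tending to one, the following hold.

- **(P1)** $|a_i|\le3\sqrt d$ for all $i$.
- **(P2)** $N^{-1}\sum_i\langle a_i,\sin a_i\rangle\ge d/2$.
- **(P3)** $\big|N^{-1}\sum_i\cos\langle\omega,a_i\rangle-e^{-|\omega|^2/2}\big|\le\varepsilon$ whenever $\|\omega\|_\infty\le3/\varepsilon^2$.
- **(P4)** For a positive integer $s\asymp d/b$, the matrix $A=[a_1,\dots,a_N]/\sqrt d$ satisfies $|z|/2\le|Az|\le2|z|$ for all $z$ with at most $3s$ nonzero entries.

Indeed, (P1) fails with probability at most $Ne^{-2d}$. Property (P2) follows from Chebyshev's inequality, since the average has mean $de^{-1/2}$ and variance at most $d/N$.

For (P3), take a grid of spacing $\varepsilon/(12d)$ in the cube. It has $e^{O(d^2)}$ points. At each of them, the deviation exceeds $\varepsilon/2$ with probability at most $2\exp(-2^{b/2}/16)$, by Hoeffding's inequality. Under (P1), the deviation is $6\sqrt d$-Lipschitz in $\omega$, which covers the points between.

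Finally, (P4) is the restricted isometry property. It holds with probability at least $1-2e^{-cd}$ when $d\ge Cs\ln(eN/s)$ [15, Thm. 9.2].

We now fix a polytope satisfying (P1)–(P4). By (P1) and (P2),
$$\sqrt d/2\le U\le3\sqrt d .\tag{10}$$
Also, $r_B\ge1/2$. Otherwise, some unit vector $\omega$ would have $|\langle\omega,a_i\rangle|<1/2$ for all $i$, contradicting (P3) because $\cos(1/2)>e^{-1/2}+\varepsilon$.

### B. The Upper Bound

Example 4 and Theorem 5 give $D_{\rm f}(b)=U^2$ and $D_0(\ell)\le U^2+CU^2db/\ell^2$. To obtain the other term of (8), we split the observation into a sparse combination of vertices and a remainder. The sparse part is sent by subsampling and hashing, a device familiar from data streams [16], arranged here to have no bias.

*Lemma 8:* For $\Lambda>0$, there is a random $8b$-bit quantizer of $z\in\mathbb R^N$ from which a decoder holding any $z'$ with $\|z-z'\|_1\le\Lambda$ can form $\hat z$ with $\mathbb E\hat z=z$ and $\mathbb E\|\hat z-z\|_1^2\le C\Lambda^2$.

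*Proof:* Take $\Lambda=1$. With independent uniform $u\in[0,1)^N$ and $\beta_j\in\{0,1\}^N$, define coordinatewise
$$q_0(z)=\lfloor z+u\rfloor,\qquad q_j(z)=\lfloor(q_{j-1}(z)+\beta_j)/2\rfloor,\qquad v_j=q_j(z)-q_j(z').$$
The coordinates of $v_0$ are independent and lie in $\{0,\pm1\}$. We have $\mathbb Ev_0=z-z'$ and $\mathbb E\|v_0\|_1\le1$. The vector $v_j$ arises from $v_{j-1}$ by erasing each coordinate independently with probability $1/2$.

Let $I_j$ be the indicator of $\|v_j\|_1\ge4$, and set $I_{-1}=1$. Then $I_j\le I_{j-1}$ and $\mathbb EI_j\le16^{-j}$. Since $\mathbb E[2^jv_jI_{j-1}]=\mathbb E[2^{j-1}v_{j-1}I_{j-1}]$ for $j\ge1$, telescoping gives
$$z-z'=\sum_{j\ge0}2^j\,\mathbb E\big[v_j(1-I_j)I_{j-1}\big].\tag{11}$$

The seed selects $j$ with probability $2^{-j-1}$, and two independent uniformly random functions $H,H':\mathbb Z^N\to\{1,\dots,2^{4b}\}$. The sensor sends $H(q_j(z))$ and, if $j\ge1$, $H'(q_{j-1}(z))$. Let $\mathcal V=\{v\in\mathbb Z^N:\|v\|_1\le3\}$, so that $|\mathcal V|\le(2N+1)^3\le2^{4b-1}$. The decoder forms
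$$\xi=\frac1{1-2^{-4b}}\sum_{v\in\mathcal V}v\,\mathbf 1\{H(q_j(z')+v)=H(q_j(z))\}$$
and
$$\hat I=\frac{\mathbf 1\{H'(q_{j-1}(z))\notin\mathcal H\}}{1-2^{-4b}|\mathcal H|},\qquad\mathcal H=H'\big(q_{j-1}(z')+\mathcal V\big),$$
with $\hat I=1$ for $j=0$.

Condition on everything except $H$ and $H'$. Then $\xi$ and $\hat I$ are independent. Since $\sum_{v\in\mathcal V}v=0$, the mean of $\xi$ is $v_j(1-I_j)$. The number of false matches is binomial with mean at most $1/2$, so $\mathbb E\|\xi\|_1^2\le C$. The mean of $\hat I$ is $I_{j-1}$, and $\hat I\le2I_{j-1}$.

By (11), $\hat z=z'+2^{2j+1}\xi\hat I$ is unbiased. Finally, $\mathbb E\|\hat z-z'\|_1^2\le C\sum_j8^j16^{-j}\le C$. ∎

For the rest of this subsection, rescale the problem by $1/\sqrt d$. Then $B=\{Az:\|z\|_1\le1\}$ and $U\asymp1$. Put
$$\lambda=4V/\sqrt s+64/s,$$
and let $\Pi(x)$ be the Euclidean projection of $x$ onto $\{p:\|A^{T}p\|_\infty\le\lambda\}$. The optimality conditions give
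$$x=\Pi(x)+Az(x),\tag{12}$$
where $z(x)$ is supported on the indices of the active constraints. If there are several such vectors, take the one of least norm.

Let $|y|\le V$ and $x-y=A\mu$ with $\|\mu\|_1\le2$. The projection is firmly nonexpansive, so
$$|\Pi(x)-\Pi(y)|^2\le\langle\Pi(x)-\Pi(y),A\mu\rangle\le4\lambda .\tag{13}$$
Since $|\Pi(y)|\le V$, both projections have squared norm at most $2V^2+8\lambda$. If $s$ constraints were active at either of them, (P4) would give $s\lambda^2\le8V^2+32\lambda$, contrary to the choice of $\lambda$. Hence $v=z(x)-z(y)$ has fewer than $2s$ nonzero entries.

Split $\mu=\mu_0+\mu_1+\cdots$ into blocks of $s$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}|\mu_i|\le2/\sqrt s$. Applying (P4) to $v-\mu_0$ and to each $\mu_i$, and using (12) and (13), we obtain $|v-\mu_0|\le2(4/\sqrt s+2\sqrt\lambda)$. Therefore
$$\|v\|_1\le2+\sqrt{3s}\,|v-\mu_0|\le9\sqrt{s\lambda}.$$

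The sensor sends $\Pi(x)$ by Lemma 6, using $\lfloor\ell/2\rfloor$ bits and $r=2\sqrt\lambda$. It sends $z(x)$ by $\lfloor\ell/(16b)\rfloor$ independent uses of Lemma 8 with $\Lambda=9\sqrt{s\lambda}$. The FC decodes with the references $\Pi(y)$ and $z(y)$, averages the copies of $\hat z$, and substitutes in (12). The reconstruction is unbiased, with variance at most
$$C\,\frac{d\lambda+sb\lambda}{\ell}\le C\,\frac{V\sqrt{db}+b}{\ell}.$$
Remark 3 gives $D_0(\ell)\le C(U^2+UV\sqrt{db}/\ell)$. This completes the upper bound in (8).

### C. Replacing Vertices by Gaussian Vectors

We return to the original scale. Let $a$ be uniform on $\{\pm a_i\}$, let $u$ be uniform on $[-\varepsilon,\varepsilon]^d$, and let $g$ be standard Gaussian, all independent. Since $r_B\ge1/2$, we have $a+u\in2B$. Also, $|a+u|\le4\sqrt d$.

Put $\chi_0=1$ and $\chi_j(x)=\sin\langle x,e_j\rangle$ for $1\le j\le d$. Define
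$$T_jf(y)=\mathbb E[\chi_j(a)f(y+a+u)],\qquad G_jf(y)=\mathbb E[\chi_j(g)f(y+g)],\qquad R_j=T_j-G_j,$$
and write $T=T_0$, $G=G_0$. These convolution operators commute. The operators $T$ and $G$ are self-adjoint and preserve integrals, and $|T_jf|\le T|f|$, $|G_jf|\le G|f|$.

Set $\nu=\lfloor b/64\rfloor$ and $\delta=4^{-\nu}$. For large $C_0$, we have $2^\nu\ge d^7$. We claim that, in the Lebesgue $L^2$ norm,
$$\|R_jf\|_2\le2\varepsilon\|f\|_2\le\delta^7\|f\|_2,\qquad0\le j\le d.\tag{14}$$

To see this, let $\alpha_j(\omega)=\mathbb E[\chi_j(a)e^{i\langle\omega,a\rangle}]$, define $\gamma_j$ likewise with $g$ in place of $a$, and let $\hat u$ be the characteristic function of $u$. The Fourier multiplier of $R_j$ is
$$(\alpha_j-\gamma_j)\hat u-\gamma_j(1-\hat u).$$
For $j\ge1$, $\alpha_j(\omega)=(\alpha_0(\omega+e_j)-\alpha_0(\omega-e_j))/2i$, and similarly for $\gamma_j$. By (P3), the first term has modulus at most $\varepsilon$ when $\|\omega\|_\infty\le2/\varepsilon^2$. Elsewhere the same bound holds because $|\hat u|\le\varepsilon/2$. The second term has modulus at most $e^{-(|\omega|-1)_+^2/2}\varepsilon^2|\omega|^2/6\le\varepsilon$. This proves (14).

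A quantizer has $2^\ell$ cells, and $2^\ell$ is far larger than $1/\varepsilon$, so (14) cannot simply be summed over the cells. The next lemma overcomes this. Any bounded mass splits into a part on which a vertex step acts like a Gaussian step, and a part whose height the vertex step reduces by the factor $\delta$.

*Lemma 9:* Let $h$ be integrable, with $0\le h\le L$. There are nonnegative functions $f\le h$, $h'\le\delta L$, and $\rho$ such that
$$Th=Tf+h'+\rho,\qquad\max_j\|R_jf\|_1\le4\delta\|h\|_1,\qquad\|\rho\|_1\le\delta\|h\|_1 .$$

*Proof:* Let $f=h\,\mathbf 1\{G^2h\ge\delta^2L\}$ and $H=\{Gh\ge\delta^{11}L\}$. The volume of $H$ is at most $\|h\|_1/(\delta^{11}L)$, and $\|f\|_2^2\le L\|h\|_1$. By (14) and the Cauchy–Schwarz inequality,
$$\int_H|R_jf|\le\delta\|h\|_1 .\tag{15}$$

Outside $H$ we use Borell's reverse hypercontractive inequality [17], in the two-function form (see also [18]). For standard Gaussian vectors $X,X'$ with correlation $\varrho\ge0$, it states that
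$$\mathbb E[\phi(X)\phi'(X')]\ge(\mathbb E\phi(X)^p)^{1/p}(\mathbb E\phi'(X')^q)^{1/q}$$
for all $\phi,\phi'\ge0$ and $0<p,q<1$ with $(1-p)(1-q)\ge\varrho^2$. Take $p=q=1/4$, $X=g$, and $X'=(g+g')/\sqrt2$, where $g'$ is an independent copy of $g$. For functions with values in $[0,1]$, the right side is at least $(\mathbb E\phi)^4(\mathbb E\phi')^4$.

Fix $x$ with $f(x)>0$. Let $\phi(z)=\mathbf 1\{x+z\notin H\}$, $\phi'(z)=h(x+\sqrt2z)/L$, and $\beta=\mathbb E\phi$. Since $\mathbb E\phi'=G^2h(x)/L\ge\delta^2$,
$$\beta^4\delta^8\le\mathbb E[\phi(g)\,Gh(x+g)]/L\le\delta^{11}\beta .$$
Thus $\beta\le\delta$, and $\int_{H^c}Gf=\int f\,G\mathbf 1_{H^c}\le\delta\|h\|_1$. The functions $Tf$ and $Gf$ have the same integral, so (15) gives $\int_{H^c}Tf\le2\delta\|h\|_1$. Since $|R_jf|\le Tf+Gf$, we conclude that $\|R_jf\|_1\le4\delta\|h\|_1$.

The remainder $h_1=h-f$ vanishes wherever $G^2h\ge\delta^2L$. Hence
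$$\|Gh_1\|_2^2=\int h_1\,G^2h_1\le\delta^2L\|h\|_1,$$
and (14) gives $\|Th_1\|_2^2\le4\delta^2L\|h\|_1$. Set $h'=\min\{Th_1,\delta L\}$ and $\rho=(Th_1-\delta L)_+$. The inequality $\rho\le(Th_1)^2/(4\delta L)$ finishes the proof. ∎

After about $\ell/b$ reductions of height, the remaining mass is negligible even when summed over $2^\ell$ cells. We carry out this iteration under the prior for the location. Let $W_0$ be the $N(0,\sigma^2I)$ density, where $\sigma^2=400d/\nu$.

*Lemma 10:* Partition $\mathbb R^d$ into at most $2^\ell$ measurable cells $S$. Let $m\ge1+\ell/\nu$ be an integer and $F_S=T^m\mathbf 1_S$. Then, for $0\le j\le d$,
$$\sum_S\int W_0\,\big|T_jT^{m-1}F_S-G_jG^{m-1}F_S\big|\le Cm^42^{-\nu}.\tag{16}$$

*Proof:* Let $W$ be the average of the densities $T^pG^qW_0$ over $0\le p,q\le2m$, and write $\|f\|_W=\int W|f|$. For these $p$ and $q$,
$$\int W_0\,T^pG^q|f|\le9m^2\|f\|_W.\tag{17}$$

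We first show that $W$ varies slowly: for $Y\sim W$ and $|v|\le4\sqrt d$,
$$\Pr\{|\log W(Y+v)-\log W(Y)|>\nu-1\}\le C2^{-\nu}.\tag{18}$$
The upward deviation is controlled by Markov's inequality, since $\mathbb E[W(Y+v)/W(Y)]=1$. With $\Lambda=2^{\nu-2}$, the downward deviation has probability at most
$$2\int\big(W(y)-\Lambda W(y+v)\big)_+dy\ \overset{(a)}{\le}\ 2\int\big(W_0(y)-\Lambda W_0(y+v)\big)_+dy\ \overset{(b)}{\le}\ \frac2\Lambda .$$
Here (a) holds by convexity, because $W$ is a mixture of translates of $W_0$. For (b), under $W_0$ the variable $\ln(W_0(y)/W_0(y+v))$ is $N(\tau/2,\tau)$ with $\tau=|v|^2/\sigma^2\le(\ln\Lambda)/8$. It therefore exceeds $\ln\Lambda$ with probability at most $1/\Lambda$.

For $i\in\mathbb Z$, let $\Omega_i=\{2^i\le W<2^{i+1}\}$, and let $\Omega_i^+$ be the union of the $\Omega_{i'}$ with $|i'-i|\le\nu$. Define the positive linear functional
$$\operatorname{out}(h)=\sum_i\int_{(\Omega_i^+)^c}W\cdot(T+G)(h\mathbf 1_{\Omega_i}).$$
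By (18) and $\Pr\{|g|>4\sqrt d\}\le e^{-4d}$, we have $\operatorname{out}(1)\le C2^{-\nu}$.

Given $0\le h\le L$, apply Lemma 9 to each $h\mathbf 1_{\Omega_i}$, obtaining $f_i,h_i',\rho_i$. Set
$$f=\sum_if_i,\qquad h'=\sum_i\mathbf 1_{\Omega_i^+}h_i',\qquad\rho=Th-Tf-h'\ge0 .$$
Then $h'\le Th$ and $h'\le(2\nu+1)\delta L\le2^{-\nu}L$. On $\Omega_i^+$, the weight $W$ is at most $2^{\nu+1}$ times any of its values on $\Omega_i$. Outside $\Omega_i^+$, we bound both $|R_jf_i|$ and $h_i'+\rho_i$ by $(T+G)(h\mathbf 1_{\Omega_i})$. It follows that, for every $j$,
$$\max\{\|R_jf\|_W,\|\rho\|_W\}\le8\cdot2^{-\nu}\|h\|_W+\operatorname{out}(h).\tag{19}$$

Start from $h_{S,0}=\mathbf 1_S$ and repeat this construction:
$$Th_{S,r}=Tf_{S,r}+h_{S,r+1}+\rho_{S,r},\qquad0\le r<m.$$
By induction, $h_{S,r}\le2^{-\nu r}$ and $\sum_Sh_{S,r}\le1$. The right side of (19) is linear in $h\ge0$. Hence, for all $r<m$ and all $j$,
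$$\sum_S\big(\|R_jf_{S,r}\|_W+\|\rho_{S,r}\|_W\big)\le C2^{-\nu},\qquad\sum_S\|h_{S,m}\|_W\le2^{\ell-\nu m}\le2^{-\nu}.\tag{20}$$

Finally, we have the identities
$$F_S=\sum_{r<m}\big(T^{m-r}f_{S,r}+T^{m-1-r}\rho_{S,r}\big)+h_{S,m},$$
$$T_jT^{m-1}-G_jG^{m-1}=T^{m-1}R_j+\sum_{q=0}^{m-2}G_jG^qT^{m-2-q}R_0 .$$
Applying the second to the first produces $m(2m+1)$ terms. In those containing $\rho_{S,r}$ or $h_{S,m}$, bound $R_j$ and $R_0$ by $T+G$. By (17) and (20), each term contributes at most $Cm^22^{-\nu}$ to the left side of (16). ∎

### D. The Lower Bound

Fix $\ell\ge1$ and $V>0$, and put
$$m=\Big\lceil256\max\Big\{1,\ \frac\ell b,\ \frac UV\sqrt{\frac db}\Big\}\Big\rceil .$$
Then $m\ge1+\ell/\nu$, and (9) follows once we show that
$$D_0(\ell)\ge c\,\frac{U^2d}{m\ell}.\tag{21}$$
If $m\ell>d$, this is a consequence of $D_0(\ell)\ge U^2$. We therefore assume that $m\ell\le d$.

Draw $Y$ from $W_0$ conditioned on $|Y|\le2\sigma\sqrt d$. Its density is at most $2W_0$. Given $Y$ and $t$, let the sensors observe independent copies of
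$$x=\frac1{8m}\Big(Y+\sum_{i=1}^{2m}(a^{(i)}+u^{(i)})\Big).\tag{22}$$
Here all summands are independent, the $u^{(i)}$ are copies of $u$, and each $a^{(i)}$ has density $1+\langle t,\sin a\rangle$ with respect to the uniform law on $\{\pm a_1,\dots,\pm a_N\}$.

The sum in (22), divided by $8m$, lies in $B/2$, and so does its mean. The centered noise therefore lies in $B$. The parameter is $\theta=y+Mt$, where
$$y=\frac Y{8m},\qquad M=\tfrac14\,\mathbb E[a(\sin a)^T],\qquad\operatorname{tr}M\ge\frac d8$$
by (P2). From (10) and $\nu\ge b/128$, we get $|y|\le5d/(m\sqrt\nu)\le V/2$. Thus Proposition 1 applies for small $\zeta$.

Fix the seed. Since there is no feedback, each quantizer $Q$ is then a fixed map, independent of $Y$. Regard it as a function of $8mx$, with cells $S$. At $t=0$, the probability of $S$ is $T^mF_S(Y)$, and its derivative in $t_j$ is $2m\,T_jT^{m-1}F_S(Y)$. Hence
$$J(Q;y,0)=4m^2\sum_S\sum_{j=1}^d\frac{(T_jT^{m-1}F_S(Y))^2}{T^mF_S(Y)}.\tag{23}$$

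We bound the Gaussian counterpart of this sum by the sub-Gaussian argument of [10]. Fix $Y$ and $S$, take independent standard Gaussian vectors $g_1,\dots,g_m$, and put
$$\phi=F_S(Y+g_1+\dots+g_m)\in[0,1],\qquad p_S=\mathbb E\phi=G^mF_S(Y).$$
The vector $\xi=(\sin g_1,\dots,\sin g_m)$ has independent symmetric coordinates bounded by one. For $p_S>0$ and $z=\mathbb E[\phi\xi]/p_S$, Jensen's inequality and Hoeffding's lemma give
$$e^{|z|^2}\le\mathbb E[\phi\,e^{\langle z,\xi\rangle}]/p_S\le e^{|z|^2/2}/p_S .$$
Thus $|z|^2\le2\ln(1/p_S)$. Each number $G_jG^{m-1}F_S(Y)/p_S$ occurs $m$ times among the coordinates of $z$. Since $\sum_Sp_S=1$,
$$\sum_S\sum_{j=1}^d\frac{(G_jG^{m-1}F_S(Y))^2}{G^mF_S(Y)}\le\frac2m\sum_Sp_S\ln\frac1{p_S}\le\frac{2\ell}m .\tag{24}$$

Every ratio in (23) and (24) has the form $v^2/p$ with $|v|\le p$. On this convex cone, the partial derivatives of $v^2/p$ are bounded by 2 and 1. Lemma 10 therefore yields
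$$\mathbb EJ(Q;y,0)\le4m^2\Big(\frac{2\ell}m+Cdm^42^{-\nu}\Big)\le12m\ell,\tag{25}$$
where the last step uses $m\le d$ and $2^\nu\ge d^7$.

It remains to pass to $t\ne0$. Let $L_t=\prod_i(1+\langle t,\sin a^{(i)}\rangle)$. Choose $\zeta$, independently of $K$ and $Q$, so small that $L_t\ge1/2$ and $|\nabla L_t-\nabla L_0|\le1/2$ on $[-\zeta,\zeta]^d$. The cell probabilities then satisfy
$$P_t(S)\ge P_0(S)/2,\qquad|\nabla P_t(S)|\le|\nabla P_0(S)|+P_0(S)/2 .$$
Consequently $J(Q;y,t)\le4J(Q;y,0)+1$, and (25) gives $\mathbb EJ(Q_k;y,t)\le49m\ell$ for every sensor. Letting $K\to\infty$ in (2), we obtain
$$D_0(\ell)\ge\frac{(d/8)^2}{49\,m\ell}.$$
By (10), this proves (21), and hence (9). For $\ell\ge16b$, the first term of the minimum in (9) is redundant. Together with $D_0(\ell)\ge U^2$, this gives the lower bound in (8) and completes the proof of Theorem 7. ∎

Theorems 5 and 7 identify the worst-case bandwidth cost of operating without feedback. Fix any $\kappa>1$. By (6), a rate of order $\sqrt{db}$ achieves $D_0\le\kappa D_{\rm f}(b)$ for every noise body and every parameter range. By (9), when $C_0\log d\le b\le d/C_0$, $d$ is large, and $V\ge U$, a typical polytope with at most $2^b$ vertices needs a rate of this order. The constants in both statements depend only on $\kappa$.
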